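# A universal lower bound for unconstrained bandwidth matrix selectors at smooth multivariate densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard plug-in selectors converge more slowly for full bandwidth matrices than for diagonal ones, which has suggested that the orientation of the kernel is especially hard to choose. For smooth densities both problems admit the relative rate $n^{-1/2}$, so we compare their local minimax constants. The target is the AMISE-optimal matrix, the dimension is $d\ge2$, and the density has integrable derivatives of all orders. We prove that the constant for full matrices is bounded below by a positive (non-explicit) number depending only on $d$. For diagonal matrices the infimum is zero, even over normal mixtures whose optimal full matrix is diagonal. In the bivariate case we obtain a sharp result. Along any sequence of densities whose optimal full matrix is diagonal and whose diagonal constant tends to zero, the constant for the off-diagonal entry has lower limit at least one, and the limit one is attained.

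*AMS subject classifications:* 62G07; 62G20; 35R35

*Keywords:* Asymptotic; Free boundary; Information bound; Kernel orientation; Local minimax; Smoothing

## 1. Introduction

A multivariate kernel density estimator depends on a matrix of smoothing parameters. A diagonal matrix sets the amount of smoothing along each coordinate axis, while a full matrix also sets the orientation of the kernel. The extra freedom can reduce the estimation error considerably, but it has to be learned from the data. It is natural to ask how much of the resulting cost is unavoidable.

Duong and Hazelton [5] obtained the relative rates $n^{-4/(d+12)}$ and $n^{-2/(d+6)}$ for two plug-in selectors of a full matrix. They compared these with the faster rate $n^{-\min(8,d+4)/(2d+12)}$ of Wand and Jones [11] for a diagonal matrix, and read the gap as a sign that orientation is the hardest part of the problem for these methods. Chacón and Duong [2] later removed the constraints on the pilot matrix.

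For smooth densities a gap in rates is not intrinsic. In one dimension the best rate is $n^{-1/2}$ (Hall and Marron [8]), and Fan and Marron [6] found the best constant at a given density. Wu and Tsai [13] established the same rate, with information bounds, for coordinatewise bandwidths in any dimension. The root-$n$ functional estimators of Wu et al. [12] give this rate for full matrices too. Any intrinsic cost of orientation must therefore appear in the constant. These information bounds depend on the unknown density, however, and their formulae leave open the possibility that they are arbitrarily small.

We show that the two problems differ on exactly this point. For a full matrix the information bound is at least some $c_d>0$ at *every* smooth density, however favourably it is chosen. For a diagonal matrix there is no such bound. An example is a bivariate density made of two patches of narrow parallel ridges, running at $45^\circ$ and $-45^\circ$ to the axes. With a suitable ridge profile the optimal matrix is a multiple of the identity, and its diagonal can be selected with relative mean squared error $\varepsilon/n$ for any prescribed $\varepsilon>0$. Learning that the off-diagonal entry is zero still costs about $1/n$. We prove that, as $\varepsilon\to0$, no smooth bivariate density with a diagonal optimal matrix does better.

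The explanation is geometric. Densities violating the bounds would, after magnification, break up into cells, at least one of them an ellipsoid. Each cell would have to share almost all of its boundary with its neighbours. Parallel strips can do this, but ellipsoids cannot.

Section 2 defines the information bound and computes it by standard methods. The ridge example is Theorem 1 in Section 3. The main result is Theorem 2 in Section 4, which rests on Lemmas 2–5. Section 5 discusses the scope of the results.

## 2. Bandwidth matrix selection and its information bound

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$, $d\ge2$, and let $X$ denote a generic observation. The kernel estimator with positive-definite bandwidth matrix $\mathbf H$ is
$$\hat f(x;\mathbf H)=n^{-1}|\mathbf H|^{-1/2}\sum_{i=1}^nK\{\mathbf H^{-1/2}(x-X_i)\}.$$
We assume throughout that:

- **(A1)** $f$ belongs to the class $\mathcal P$ of infinitely differentiable densities whose partial derivatives $f^{(r)}$ are all integrable.
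- **(A2)** $K$ is a spherically symmetric probability density with $R(K)=\int K^2<\infty$ and finite covariance matrix $\mu_2(K)\mathbf I$.

Under (A1) all derivatives of $f$ are bounded and square integrable. We write $D^2$ for the Hessian and $\Delta$ for the Laplacian. For symmetric matrices, $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf{AB})$, and $\|\cdot\|$ is the associated norm. Put
$$Q_f(\mathbf A,\mathbf B)=\int\langle\mathbf A,D^2f\rangle\langle\mathbf B,D^2f\rangle .$$
This is linear in the vector $\psi(f)$ of functionals $\psi_r=\int f^{(r)}f$, $|r|=4$. The asymptotic mean integrated squared error is
$$\mathrm{AMISE}(\mathbf H)=n^{-1}R(K)|\mathbf H|^{-1/2}+\tfrac14\mu_2(K)^2Q_f(\mathbf H,\mathbf H).$$

Let $\mathcal S$ be the space of all symmetric matrices (the full case) or of diagonal matrices (the diagonal case). The minimizer of AMISE over the positive-definite members of $\mathcal S$ is $\mathbf H_f=\gamma_n\mathbf A_f$, where $\gamma_n=[R(K)/\{n\mu_2(K)^2\}]^{2/(d+4)}$ and $\mathbf A_f$ minimizes
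$$|\mathbf A|^{-1/2}+\tfrac14Q_f(\mathbf A,\mathbf A).\tag{1}$$
The form $Q_f$ is positive-definite by Parseval's identity, so (1) is strictly convex and has exactly one minimizer.

To exclude selectors that simply guess $\mathbf H_f$, we require accuracy over the shrinking neighbourhoods
$$\mathcal U_m(f)=\{g\in\mathcal P:\ \|g^{(r)}-f^{(r)}\|_{L^1}\le1/m\ \text{ for }|r|\le m\}.$$
The relative error of a selector $\hat{\mathbf H}$ is $\mathbf Z=\mathbf H_f^{-1/2}(\hat{\mathbf H}-\mathbf H_g)\mathbf H_f^{-1/2}$. The *information bound* at $f$ is
$$V(f)=\lim_{m\to\infty}\liminf_{n\to\infty}\ \inf_{\hat{\mathbf H}}\ \sup_{g\in\mathcal U_m(f)}n\,\mathbb E_g\|\mathbf Z\|^2,\tag{2}$$
where the infimum is over all $\mathcal S$-valued statistics. Define $V_{ij}(f)$ in the same way with $Z_{ij}^2$ in place of $\|\mathbf Z\|^2$. Superscripts "full" and "diag" indicate the choice of $\mathcal S$.

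Transforming the data by $\mathbf A_f^{-1/2}$ sends each $\mathbf A_g$ to $\mathbf A_f^{-1/2}\mathbf A_g\mathbf A_f^{-1/2}$ and leaves these bounds unchanged. We may therefore suppose that $\mathbf A_f=\mathbf I$, and we then call $f$ *standardized*.

The following lemma is a matrix form of known efficiency calculations; see [1,6,12,13].

**Lemma 1.** *Let $f\in\mathcal P$ be standardized, and let $\Pi$ be the orthogonal projection onto $\mathcal S$. Put $\mathbf W=\Pi D^2\Delta f(X)-\mathbf I$, and define a self-adjoint operator $\mathcal L$ on $\mathcal S$ by*
$$\langle\mathbf A,\mathcal L\mathbf B\rangle=\tfrac14\operatorname{tr}\mathbf A\operatorname{tr}\mathbf B+\tfrac12\langle\mathbf A,\mathbf B\rangle+\tfrac12Q_f(\mathbf A,\mathbf B).$$
*Then:*

*(i) $\mathbb E\mathbf W=0$ and $\int\|D^2f\|^2=d$.*

*(ii) $\mathcal L\mathbf I=\frac{d+4}4\mathbf I$, and the eigenvalues of $\mathcal L$ on the traceless matrices lie in $[\frac12,1]$.*

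*(iii) With $\boldsymbol\Gamma=\mathcal L^{-1}\mathbf W$, we have $V(f)=\mathbb E\|\boldsymbol\Gamma\|^2$ and $V_{ij}(f)=\mathbb E\Gamma_{ij}^2$.*

*(iv) If $K$ is Gaussian, the values in (iii) remain lower bounds when $\mathbf H_g$ is replaced by a minimizer over $\mathcal S$ of the exact mean integrated squared error (MISE).*

**Proof.** The first order condition for (1) is $Q_f(\mathbf I,\mathbf B)=\operatorname{tr}\mathbf B$ for $\mathbf B\in\mathcal S$. Integration by parts gives $Q_f(\mathbf I,\mathbf B)=\mathbb E\langle\mathbf B,D^2\Delta f(X)\rangle$ and $Q_f(\mathbf I,\mathbf I)=\int\|D^2f\|^2$. This proves (i) and the first claim in (ii). Parseval's identity and the inequality $(\omega^T\mathbf B\omega)^2\le|\omega|^2\,\omega^T\mathbf B^2\omega$ give
$$0\le Q_f(\mathbf B,\mathbf B)\le Q_f(\mathbf I,\mathbf B^2)=\|\mathbf B\|^2,$$
which proves the second claim.

The Hessian of (1) at $\mathbf I$ is $\mathcal L$. By the implicit function theorem, $\mathbf A_g$ is a smooth function of $\psi(g)$ near $\psi(f)$. Its derivative at $\psi(f)$ sends the vector with entries $2\{f^{(r)}(X)-\psi_r\}$ to $-\boldsymbol\Gamma$.

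For the lower bound in (iii), let the entries of $s(X)$ be an orthonormal basis for the span of the entries of $\mathbf W$. The densities $g_t=f(1+t^Ts)$ lie in $\mathcal U_m(f)$ for small $t$. They form a regular model with identity Fisher information at $t=0$, and
$$\mathbf A_{g_t}=\mathbf I-\mathbb E\{\boldsymbol\Gamma\,t^Ts(X)\}+O(|t|^2).$$
We apply the local asymptotic minimax theorem [10, Theorem 8.11]. For such a model, a differentiable parameter $a(t)$ and a non-negative quadratic loss $\ell$, it bounds the limiting maximum of $n\mathbb E\ell\{\hat a-a(t)\}$ over $t=O(n^{-1/2})$ below by $\mathbb E\ell\{a'(0)N\}$, with $N$ standard normal. Here $a'(0)N$ has the same covariance as $\boldsymbol\Gamma$.

For the upper bound we use a frequency cut-off, as in [3,12]. Let
$$L_r(x)=(2\pi)^{-d}\int_{|\omega|\le T}\omega^re^{i\omega^Tx}\,d\omega,\qquad T=n^{1/(d+9)},$$
and let $\hat\psi_r$ be the average of $L_r(X_i-X_j)$ over $i\ne j$. For large fixed $m$ we have $\sup|L_r*g-g^{(r)}|=O(T^{d+4-m})=o(n^{-1/2})$, uniformly on $\mathcal U_m(f)$. The degenerate part of this $U$-statistic has variance $O(n^{-2}T^{d+8})=o(n^{-1})$. Hence
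$$\hat\psi_r-\psi_r(g)=\frac2n\sum_{i=1}^n\{g^{(r)}(X_i)-\psi_r(g)\}+o_{L^2}(n^{-1/2})$$
uniformly in $g$, with bounded summands. Project $\hat\psi$ onto a small fixed ball about $\psi(f)$ and substitute it in (1). The delta method and uniform integrability give (iii) on letting $n\to\infty$ and then $m\to\infty$. The projection only controls moments. Without it the selector uses no knowledge of $f$ and has the same limit law.

For (iv), let $\varphi_t$ be the characteristic function of $g_t$. Then $\gamma_n^{-2}\mathrm{MISE}(\gamma_n\mathbf A)$ equals
$$|\mathbf A|^{-1/2}+\frac1{(2\pi)^d\gamma_n^2}\int\Big\{\big(1-e^{-\gamma_n\omega^T\mathbf A\omega/2}\big)^2-n^{-1}e^{-\gamma_n\omega^T\mathbf A\omega}\Big\}|\varphi_t(\omega)|^2\,d\omega .$$
This converges to (1) for $g_t$, locally uniformly and with two derivatives in $(\mathbf A,t)$. The subtracted term is $o(1)$ uniformly in $\mathbf A$, and the squared term is increasing in $\mathbf A$. Comparison with large rank-one matrices therefore bounds the minimizers, while the term $|\mathbf A|^{-1/2}$ keeps them away from singular matrices.

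For large $n$ the minimizer is thus unique, and it converges to $\mathbf A_{g_t}$ together with its $t$-derivative, uniformly for small $t$. When $t=O(n^{-1/2})$, the two scaled targets differ by a matrix not depending on $t$, plus $o(n^{-1/2})$. Such a shift does not affect the lower bound. □

## 3. Information bounds for diagonal selectors

By Lemma 1, the diagonal bound is small when each $\partial_i^2\Delta f$ is nearly constant in mean square under $f$. This can be arranged by placing the irregular behaviour of $f$ where there is very little probability.

**Theorem 1.** *Let $d\ge2$ and assume (A2). There is a sequence of finite normal mixtures $f_k$ such that each $\mathbf H^{\rm full}_{f_k}$ is a multiple of $\mathbf I$, and hence equals $\mathbf H^{\rm diag}_{f_k}$, while*
$$V^{\rm diag}(f_k)\to0,\qquad V^{\rm full}_{ii}(f_k)\to0,\qquad V^{\rm full}_{ij}(f_k)\to\frac{4d^2}{(d+2)^2}\quad(i\ne j).$$

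**Remark 1.** For $d=2$ the last limit is $1$. For comparison, at the standard bivariate normal density Lemma 1 gives $V^{\rm diag}\approx15.97$ and $V_{12}^{\rm full}\approx4.57$.

**Remark 2.** Whenever $\mathbf H_f^{\rm full}$ is diagonal, Lemma 1 gives $V^{\rm diag}(f)\le4V^{\rm full}(f)$. Theorem 1 shows that no inequality of this kind holds in the other direction.

**Proof of Theorem 1.** Let $p_0$ have period one and equal $t^2(1-t)^2/24$ on $[0,1]$. Its fourth derivative is $1$ minus a unit point mass at each integer. Let $p$ be its convolution with a smooth probability density supported in $[-\delta,\delta]$ and bounded by $1/\delta$. Then $p^{(4)}=1$ except within $\delta$ of the integers, where $p=O(\delta^2)$ and $|p^{(4)}-1|\le1/\delta$. Hence
$$\int_0^1p=\frac1{720},\qquad\int_0^1p\,(p^{(4)}-1)^2=O(\delta).\tag{3}$$

Take a smooth function $0\le\chi\le1$ that equals one for $|y|\le1$ and zero for $|y|\ge1+\delta$. Put $v_0=d^{-1/2}(1,\dots,1)^T$ and $g(x)=\chi(x/L)p(v_0^Tx)$. For fixed $\delta$, the array of fourth derivatives satisfies
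$$D^4g(x)=\chi(x/L)p^{(4)}(v_0^Tx)\,v_0^{\otimes4}+O(L^{-1})$$
uniformly in $x$. Averaging over periods and using (3), we obtain
$$\lim_{L\to\infty}\frac{\int g\,\|D^4g-v_0^{\otimes4}\|^2}{\int g}=\frac{720}{\int\chi}\int\!\!\int_0^1\chi(y)p(t)\{\chi(y)p^{(4)}(t)-1\}^2\,dt\,dy=O(\delta).$$

Translate $g$ so that its images under all signed permutations of the coordinates have disjoint supports. Let $f$ be their sum, normalized to be a density. By uniqueness, $\mathbf A^{\rm full}_f$ is invariant under these maps and so is a multiple of $\mathbf I$. Standardization is then a dilation. It multiplies the fourth derivatives by a constant, which is determined by $\mathbb E\Delta^2f(X)=d$.

Let $\delta\to0$, with $L\to\infty$ sufficiently fast. The standardized densities satisfy
$$D^4f(X)-d\,v^{\otimes4}\to0\quad\text{in mean square},$$
where $v$, the image of $v_0$ belonging to the patch that contains $X$, is uniform on $\{\pm d^{-1/2}\}^d$. The matrix $d\,vv^T-\mathbf I$ has zero diagonal and off-diagonal entries $\pm1$. In the diagonal case $\mathbf W$ therefore tends to zero, and $V^{\rm diag}\le4\mathbb E\|\mathbf W\|^2\to0$.

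In the full case $Q_f(\mathbf A,\mathbf B)\to d\,\mathbb E\{(v^T\mathbf Av)(v^T\mathbf Bv)\}$. If $\mathbf B$ has zero diagonal this limit is $2\langle\mathbf A,\mathbf B\rangle/d$, so $\mathcal L\mathbf B\to(\frac12+\frac1d)\mathbf B$. It follows that
$$\boldsymbol\Gamma-\frac{2d}{d+2}(d\,vv^T-\mathbf I)\to0\quad\text{in mean square},$$
which gives the remaining limits.

Finally, convolve $f$ with a narrow normal density, replace the convolution by a normalized Riemann sum, and average over signed permutations. This gives symmetric finite normal mixtures that approximate $f$ in $L^1$ and approximate its derivatives up to order four uniformly. The expressions in Lemma 1(iii) are continuous under such approximation. □

## 4. Information bounds for full selectors

We now show that no construction of this kind can work for a full matrix, and that the bivariate limit in Theorem 1 is the smallest possible.

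**Theorem 2.** *Assume (A2).*

*(i) For each $d\ge2$ there is a constant $c_d>0$, depending only on $d$, such that*
$$V^{\rm full}(f)\ge c_d\qquad\text{for every }f\in\mathcal P .$$

*(ii) Let $d=2$. Suppose that $f_k\in\mathcal P$, that each $\mathbf H_{f_k}^{\rm full}$ is diagonal, and that $V^{\rm diag}(f_k)\to0$. Then*
$$\liminf_{k\to\infty}V^{\rm full}_{12}(f_k)\ge1 .$$
*The constant $1$ cannot be increased.*

**Remark 1.** For Gaussian $K$, Lemma 1(iv) shows that both lower bounds also hold when the full selector aims at the MISE-optimal matrix.

**Remark 2.** Part (i) does not follow from the form of $\mathbf W$ alone. For the density proportional to $(1-|x|^2)_+^2$, which is not in $\mathcal P$, the matrix $D^2\Delta f$ is constant inside the support. The formula in Lemma 1 then formally gives zero. We must show that smooth densities cannot imitate this, even by combining many components of different sizes.

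Sharpness in (ii) is supplied by Theorem 1. We prove the lower bounds by contradiction, through four lemmas. For standardized $f_k\in\mathcal P$, write $u_k=\Delta f_k$ and consider two cases.

- **Case (i):** $e_k=\|D^2u_k-\mathbf I\|^2$ and $G_k=\mathbb R^d$.
- **Case (ii):** $d=2$, $e_k=(\partial_1^2u_k-1)^2+(\partial_2^2u_k-1)^2$ and $G_k=\{|\partial_1\partial_2u_k|\le\kappa\}$, for a fixed $\kappa<1$.

If the corresponding part of Theorem 2 fails, there is a sequence with
$$\int f_ke_k\le\varepsilon_k\to0,\qquad\inf_k\int_{G_k}f_k>0,\qquad\int\|D^2f_k\|^2=d,\tag{4}$$
where $\varepsilon_k>0$. In case (i) this is immediate from Lemma 1.

In case (ii), the two problems have the same standardization, and $V^{\rm diag}(f_k)\to0$ gives the first statement in (4). Let $\mathbf E$ have zero diagonal and unit off-diagonal entries. For the full problem,
$$\Gamma_{12}=\tfrac12\langle\mathbf E,\mathcal L^{-1}\mathbf E\rangle\,\partial_1\partial_2u_k(X)+o_{L^2}(1),$$
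and the coefficient is at least one by Lemma 1(ii). If the conclusion fails, then $\limsup\mathbb E\{\partial_1\partial_2u_k(X)\}^2<1$ along a subsequence. Markov's inequality gives the second statement in (4) for $\kappa$ close to one.

It remains to show that (4) is impossible. Note that $(\Delta u_k-d)^2\le d\,e_k$ in both cases. We write $B(x,r)$ for a ball and $B_R=B(0,R)$. We use Rellich's theorem, interior $L^p$ estimates for the Laplacian, and the fact that the gradient of a Sobolev function vanishes almost everywhere on each level set [7].

The first lemma finds a place and a scale at which to magnify $f_k$.

**Lemma 2.** *Let $\mu$ and $\tau$ be finite measures on $\mathbb R^d$, with $\mu$ non-zero and absolutely continuous, and $\tau(\mathbb R^d)\le\Lambda\mu(\mathbb R^d)$. There exist $x$ and $r>0$ such that*
$$\mu\{B(x,r)\}=r^{d+4},\qquad\tau\{B(x,Rr)\}\le C\Lambda R^{d+1}r^{d+4}\quad\text{for all }R\ge1,$$
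*where $C$ depends only on $d$.*

**Proof.** For $\mu$-almost every $x$, the continuous function $\mu\{B(x,r)\}/r^{d+4}$ tends to infinity as $r\to0$ and to zero as $r\to\infty$. Let $r(x)$ be the largest radius at which it equals one. These radii are bounded, and $\mu\{B(x,\rho)\}\le\rho^{d+4}$ whenever $\rho\ge r(x)$.

For $j\ge0$ let
$$S_j=\big\{x:\ \tau\{B(x,2^jr(x))\}>M2^{j(d+1)}r(x)^{d+4}\big\}.$$
Apply Vitali's covering lemma to the balls in this definition. It gives disjoint balls $B(x_i,2^jr_i)$, with $x_i\in S_j$ and $r_i=r(x_i)$, such that every $x\in S_j$ satisfies $r(x)\le2r_i$ and $|x-x_i|\le3\cdot2^jr_i$ for some $i$.

The points associated with a given $i$ can be covered by $O(2^{jd})$ balls of radius $2r_i$ centred at such points. Each of these balls has $\mu$-measure at most $(2r_i)^{d+4}$. The outer $\mu$-measure of $S_j$ is therefore at most
$$C'2^{jd}\sum_ir_i^{d+4}\le C'2^{-j}M^{-1}\tau(\mathbb R^d).$$
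For $M=4C'\Lambda$ these bounds sum to at most $\mu(\mathbb R^d)/2$. Some $x$ thus lies outside every $S_j$, and rounding $R$ up to a power of two gives the result. □

Apply Lemma 2 to the measures with densities $f_k1_{G_k}$ and $f_k+\|D^2f_k\|^2+f_ke_k/\varepsilon_k$. By (4), one value of $\Lambda$ serves for all $k$. Replace $f_k$ by $r^{-4}f_k(x+r\,\cdot)$, a rescaling which preserves the values of fourth derivatives. We keep the notation $f_k,u_k,e_k,G_k$, although $f_k$ need no longer integrate to one. Now
$$\int_{B_1\cap G_k}f_k=1,\qquad\int_{B_R}\big(f_k+\|D^2f_k\|^2+f_ke_k/\varepsilon_k\big)\le CR^{d+1}\quad(R\ge1).\tag{5}$$
Along a subsequence, $f_k$ converges to some $F\ge0$ weakly in $W^{2,2}_{\rm loc}$ and strongly in $W^{1,2}_{\rm loc}$, and $f_k$ and $\nabla f_k$ converge almost everywhere. The limit is non-zero and satisfies
$$\int_{B_R}(F+\|D^2F\|^2)\le CR^{d+1}\quad(R\ge1).\tag{6}$$
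Both $\nabla F$ and $D^2F$ vanish almost everywhere on $\{F=0\}$.

We also need an inequality of Lions and Villani [9]. For smooth, compactly supported $w\ge0$ and $\delta>0$, integration by parts gives
$$\int\frac{(\partial_iw)^4}{(w+\delta)^2}=3\int\frac{(\partial_iw)^2\,\partial_i^2w}{w+\delta}.$$
By the Cauchy–Schwarz inequality the left side is at most $9\int(\partial_i^2w)^2$. Take $w$ to be $f_k$ times a cut-off, let $\delta\to0$, and use Fatou's lemma. With $0/0=0$, we find that
$$|\nabla f_k|^2/f_k\ \text{ is bounded in }L^2_{\rm loc},\qquad|\nabla F|^2/F\in L^2_{\rm loc}.\tag{7}$$

**Lemma 3.** *Up to a null set, $\{F>0\}$ is a countable disjoint union of non-empty open sets $\Omega_j$ with the following properties. Each $F_j=F1_{\Omega_j}$ has a version in $C^1\cap W^{2,2}_{\rm loc}$ with $\{F_j>0\}=\Omega_j$. Its derivatives up to order two are those of $F$ multiplied by $1_{\Omega_j}$, and*
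$$\Delta F_j=q_j1_{\Omega_j},$$
*where $q_j$ is a quadratic polynomial with $\Delta q_j=d$. In case (i), $D^2q_j=\mathbf I$ for every $j$. In case (ii), $D^2q_j$ is positive-definite for at least one $j$.*

**Proof.** Call a measurable set $S$ *separating* if $w=F1_S$ has weak gradient $1_S\nabla F$. For such a set,
$$\nabla\Big(\frac{w}{w+\delta}\,\partial_iF\Big)=\frac w{w+\delta}\nabla\partial_iF+\frac{\delta}{(w+\delta)^2}\,\partial_iF\,\nabla w .$$
The last term is bounded by $\delta F(F+\delta)^{-2}\cdot|\nabla F|^2/F$. By (7) and dominated convergence it tends to zero in $L^1_{\rm loc}$ as $\delta\to0$. Hence $w\in W^{2,2}_{\rm loc}$ and $D^2w=1_SD^2F$. If in addition $\Delta w$ is locally bounded, then $w\in C^1$.

When $w$ is continuous, each component $\Omega$ of $\{w>0\}$ is also separating. Indeed, $(w-\delta)_+1_\Omega$ agrees near every point with either $(w-\delta)_+$ or zero, and we can let $\delta\to0$.

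*Case (i).* In high dimensions $F$ is not yet known to be continuous, so we follow the coefficients of a local quadratic approximation to $u_k$. Put
$$a_k=\nabla u_k-x,\qquad b_k=u_k-\tfrac12|x|^2-a_k^Tx,\qquad z_k=(a_k,b_k).$$
Then $Da_k=D^2u_k-\mathbf I$ and $\nabla b_k=-(D^2u_k-\mathbf I)x$. By (5),
$$f_k\|Dz_k\|\to0\quad\text{in }L^1_{\rm loc}.\tag{8}$$
For each coordinate $z_{k,l}$, the functions $f_k\arctan z_{k,l}$ are thus bounded in $W^{1,1}_{\rm loc}$. Along a subsequence, $z_k$ therefore converges almost everywhere on $\{F>0\}$ to a limit $z=(a,b)$ with coordinates in $[-\infty,\infty]$.

This limit is finite. Let $\zeta\ge0$ be a smooth cut-off and let $h_k=f_k/(1+f_k)$. Then
$$\int\zeta h_k\,\partial_iu_k\arctan(\partial_iu_k)=-\int u_k\,\partial_i\{\zeta h_k\arctan(\partial_iu_k)\}.$$
The right side is bounded, by (5), since $|\nabla h_k|\le|\nabla f_k|$ and $h_k|\partial_i^2u_k|\le f_k^{1/2}(1+e_k^{1/2})$. Fatou's lemma shows that $a$ is finite almost everywhere on $\{F>0\}$. Consequently $u_k$ has a pointwise limit there. As $u_k$ is bounded in $L^2_{\rm loc}$, that limit is finite and agrees with the weak limit. Thus
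$$\Delta F=\tfrac12|x|^2+a(x)^Tx+b(x)\quad\text{almost everywhere on }\{F>0\}.\tag{9}$$

Set $z=0$ on $\{F=0\}$. For $\Phi\in C_c^1(\mathbb R^{d+1})$, differentiate $f_k\Phi(z_k)$ and use (8) to obtain
$$\nabla\{F\Phi(z)\}=\Phi(z)\nabla F.\tag{10}$$
This identity extends to bounded pointwise limits of such $\Phi$. For each half-open unit cube $T$, the set $\{z\in T\}$ is therefore separating. By (9), $w=F1_{\{z\in T\}}$ has locally bounded Laplacian and so belongs to $C^1$.

Taking $\Phi(z)=z_l1_T(z)$ in (10) gives $\nabla(wz_l)=z_l\nabla w$. Hence $z$ is constant on each component of $\{w>0\}$. Let $T$ range over a partition of $\mathbb R^{d+1}$, and take all these components as the $\Omega_j$. They are open and overlap only in null sets, so they are disjoint. Equation (9) supplies the $q_j$.

*Case (ii).* Since $d=2$, the limit $F$ is continuous and $f_k\to F$ locally uniformly. Let the $\Omega_j$ be the components of $O=\{F>0\}$. By (5), $e_k\to0$ in $L^1_{\rm loc}(O)$, so $\partial_1^2\Delta F=\partial_2^2\Delta F=1$ on $O$. All third derivatives of $\Delta F$ then vanish on $O$, and $\Delta F$ is a quadratic $q_j$ on each $\Omega_j$.

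In $L^2_{\rm loc}(O)$, the functions $u_k-\Delta F$ tend weakly to zero and their Laplacians tend strongly to zero. Interior estimates and Rellich's theorem give $u_k\to\Delta F$ in $W^{2,2}_{\rm loc}(O)$. If $|\partial_1\partial_2q_j|\ge1$ for all $j$, then $1_{G_k}\to0$ locally in measure on $O$. This would give $\int_{B_1\cap G_k}f_k\to0$, contrary to (5). So some $D^2q_j$ is positive-definite. □

**Lemma 4.** *For every $j$ we have $F_j=(P_j)_+^2$, where $P_j$ is a concave quadratic polynomial with $\|D^2P_j\|^2\le d/4$. In particular, $\Omega_j$ is convex. If $D^2q_j$ is positive-definite, then $\Omega_j$ is an ellipsoid.*

**Proof.** We drop the index on $q_j$ and $\Omega_j$ and write $w=F_j$. Call a set *thin* if its intersection with $B_R$ has volume $o(R^d)$ as $R\to\infty$. By (6),
$$\int_{\Omega\cap B_R}q^2=O(R^{d+1}).\tag{11}$$
Since $R^{-2}q(R\,\cdot)$ converges to a non-zero quadratic form, $\Omega$ is thin.

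We use the following Liouville property. Suppose that $h\ge0$ is continuous and subharmonic, that $\{h>0\}$ is thin, and that $\int_{B_R}h$ grows at most polynomially. Then $h=0$. Indeed, the mean value inequality shows that $\sup_{B_R}h$ grows at most polynomially, and also that $\sup_{B_R}h\le o(1)\sup_{B_{2R}}h$. These statements are incompatible unless $h=0$.

On each component of $\{q<0\}$ the function $w$ is superharmonic, so it is either positive throughout or identically zero. If it vanished on all of them, it would be subharmonic on $\mathbb R^d$ and hence zero. So $\Omega$ contains a component of $\{q<0\}$.

In case (ii) this restricts $q$. If $D^2q$ has a negative eigenvalue, each component of $\{q<0\}$ contains the distant part of an open cone and is not thin. If $D^2q$ is singular and $q$ varies along its null direction, then $\{q<0\}$ is the inside of a parabola. The integral of $q^2$ over its intersection with $B_R$ then has order $R^{7/2}$, contrary to (11).

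In both cases, after a rigid motion, we therefore have
$$q=\tfrac12\sum_i\lambda_ix_i^2-\beta,\qquad\lambda_i\ge0,\quad\sum_i\lambda_i=d,\quad\beta>0.$$
The set $\{q<0\}$ is connected, and so is contained in $\Omega$.

Put $m_i=\{(m^2+\lambda_i)^{1/2}-m\}/4$, and use the intermediate value theorem to choose $m>0$ with $\sum_im_i=m$. Then $16m_i^2+8mm_i=\lambda_i$. The polynomial $P=\beta/(4m)-\sum_im_ix_i^2$ satisfies $\|D^2P\|^2\le d/4$ and
$$\Delta(P^2)=2|\nabla P|^2-4mP=q.\tag{12}$$
Thus $w^*=P_+^2$ has $\Delta w^*=q1_{\{P>0\}}$, and $q\ge0$ on $\{P\le0\}$. The set $\{P>0\}$ is an ellipsoid if all $\lambda_i$ are positive, and a planar strip otherwise. Either way it is thin.

On $\{w>w^*\}$ we have $\Delta(w-w^*)=q1_{\{P\le0\}}\ge0$. On $\{w<w^*\}$ we have $\Delta(w^*-w)=q1_{\{w=0\}}\ge0$, because $\{q<0\}\subset\Omega$. Hence $|w-w^*|$ is subharmonic, and the Liouville property gives $w=w^*$. □

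The last lemma says that neighbouring cells must balance along their boundaries. Its proof uses a domain variation, as in the Rellich–Pohozaev identity and in biharmonic free boundary problems; cf. [4]. Let $\nu_j$ and $\sigma_j$ be the outward unit normal and the surface measure on $\partial\Omega_j$.

**Lemma 5.** *The measure $\sum_jq_j^2\sigma_j$ is locally finite, and $\sum_jq_j^2\nu_j\sigma_j=0$.*

**Proof.** On $\partial\Omega_j$ we have $\nu_j=-\nabla P_j/|\nabla P_j|$ and, by (12), $q_j=2|\nabla P_j|^2$. For a smooth cut-off $\zeta\ge0$, the divergence theorem and Lemma 4 give
$$\int\zeta q_j^2\,d\sigma_j=-4\int_{\Omega_j}\operatorname{div}(\zeta|\nabla P_j|^3\nabla P_j)\le C_\zeta\int_{\Omega_j\cap\operatorname{supp}\zeta}(1+|\nabla P_j|^4).$$
On $\Omega_j$ we have $|\nabla P_j|^2=|\nabla F|^2/(4F)$. The sum over $j$ is therefore finite by (7).

Next we show that $u_k\to\Delta F$ strongly in $L^2_{\rm loc}$. By (5),
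$$\int u_k\Delta(\zeta f_k)=\int\zeta f_k\Delta u_k\to d\int\zeta F .$$
By Lemma 3,
$$\int\Delta F\,\Delta(\zeta F)=\sum_j\int q_j\Delta(\zeta F_j)=d\int\zeta F .$$
Expand $\Delta(\zeta f_k)=\zeta u_k+2\nabla\zeta\cdot\nabla f_k+f_k\Delta\zeta$. The last two terms converge strongly in $L^2$, so $\int\zeta u_k^2\to\int\zeta(\Delta F)^2$. Together with weak convergence, this proves the claim.

For a smooth, compactly supported vector field $\xi$, define
$$J(w)=\int\Big[\big\{d\cdot w-\tfrac12(\Delta w)^2\big\}\operatorname{div}\xi+\Delta w\,\big\{2\operatorname{tr}(D\xi\,D^2w)+\Delta\xi\cdot\nabla w\big\}\Big].$$
Integration by parts gives $J(f_k)=\int(\Delta u_k-d)\,\xi\cdot\nabla f_k$. By (5) and (7),
$$J(f_k)^2\le C\int_{\operatorname{supp}\xi}f_ke_k\int_{\operatorname{supp}\xi}\frac{|\nabla f_k|^2}{f_k}\to0 .$$
Since $u_k$ converges strongly and $D^2f_k$ weakly, $J(f_k)\to J(F)$. Hence $\sum_jJ(F_j)=J(F)=0$.

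To evaluate $J(F_j)$, put $\eta=\xi\cdot\nabla(P_j^2)$. On $\Omega_j$ the integrand equals
$$d\cdot P_j^2\operatorname{div}\xi+q_j\Delta\eta-\tfrac12\operatorname{div}(q_j^2\xi).$$
On $\partial\Omega_j$ we have $\eta=0$ and $D^2(P_j^2)=q_j\nu_j\nu_j^T$, so the normal derivative of $\eta$ is $q_j\,\xi\cdot\nu_j$. Since $\Delta q_j=d$, the three terms integrate respectively to
$$-d\int_{\Omega_j}\eta,\qquad d\int_{\Omega_j}\eta+\int q_j^2\,\xi\cdot\nu_j\,d\sigma_j,\qquad-\frac12\int q_j^2\,\xi\cdot\nu_j\,d\sigma_j .$$
Thus $J(F_j)=\frac12\int q_j^2\,\xi\cdot\nu_j\,d\sigma_j$. As $\xi$ is arbitrary, the result follows. □

**Proof of Theorem 2.** Suppose that (4) holds. By Lemmas 3 and 4, one of the cells, say $\Omega_1$, is an ellipsoid. Every other cell is convex and disjoint from it, so a hyperplane separates the two. Such a hyperplane meets $\partial\Omega_1$ in at most one point. Since $d\ge2$, it follows that $\sigma_j(\partial\Omega_1)=0$ for all $j\ne1$.

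Restricting the identity of Lemma 5 to $\partial\Omega_1$ now gives $q_1^2\nu_1\sigma_1=0$. This is impossible, because $q_1=2|\nabla P_1|^2>0$ on $\partial\Omega_1$. □

## 5. Discussion

For smooth densities the rates in [5] can be improved to $n^{-1/2}$, so rates alone do not make orientation difficult. Our results give a sense in which the intuition of Duong and Hazelton is nevertheless correct for all selectors. A favourable density can make the constant for diagonal selection as small as we please, but no smooth density can do so for full selection. In the bivariate setting of Theorem 2(ii), the smallest possible limiting cost of the off-diagonal entry is exactly $1/n$.

The bounds are asymptotic at a fixed density. The densities in Theorem 1 have many modes, and very large samples may be needed before their limiting behaviour is seen. The results also concern the accuracy of the selected matrix. They do not argue against using full matrices, which can reduce the leading term of the MISE itself.

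The proof of Theorem 2(i) uses compactness and gives no numerical value for $c_d$. Theorem 1 shows that the best $c_2$ is at most $2$. Its exact value, and the behaviour of $c_d$ as $d$ grows, remain open. We also do not know whether the traceless part of the relative error, which measures only the shape of the kernel, has a universal lower bound of its own.
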